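# Robust-COMET for Convex Structures: An Elementary Proof of Asymptotic Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Robust Covariance Matrix Estimation Technique (RCOMET) of Mériaux, Ren, El Korso, Breloy and Forster fits a structured shape matrix to Tyler's estimate. Their main theorem states that it is asymptotically Gaussian and attains the Cramér-Rao bound. The setting is i.i.d. Complex Angular Elliptical data of fixed dimension, a convex structure with a differentiable bijective parameterization, and an invertible Fisher information. This paper gives a short, self-contained proof in the same setting. Tyler's equation is rearranged into an exact identity, which yields both the rate and the first-order term of the unstructured estimate. Pythagoras' theorem then identifies the RCOMET error with the normalized mean score. No earlier asymptotic result on Tyler's estimate, Wishart matrices or covariance matching is used.

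**Index Terms**—Tyler's M-estimator, covariance matching, structured shape matrix, Cramér-Rao bound.

## I. INTRODUCTION

Adaptive processing often calls for a covariance estimate that respects a known structure and tolerates heavy tails. The Covariance Matching Estimation Technique (COMET) [2] meets the first need for Gaussian data. Tyler's estimate [3], [4] meets the second for elliptical data. Mériaux et al. [1] combined the two into RCOMET and showed that it is asymptotically efficient for Complex Angular Elliptical (CAE) observations [1, Theorem 2]. Recursive and mismatched variants followed [7], [8].

The proof in [1] passes through an auxiliary Gaussian problem and imports three results: the asymptotic equivalence between Tyler's estimate and a Wishart matrix [5], the efficiency of Gaussian COMET [2], and a Fisher information calculation following [6]. These are joined by comparing two Cramér-Rao Bounds (CRB) and by applying the Delta method to the minimizer, whose differentiability is asserted.

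The asymptotics of Tyler's estimate are a substantial part of this chain. They go back to [3], and a linear expansion is given in [9]. The self-contained account in [10] establishes convexity of Tyler's objective along matrix exponentials, then continuity and differentiability of its minimizer. The error bounds in [11], [12] control the Hessian on a neighborhood of the true matrix and then use geodesic convexity.

The present proof needs none of these results. Its main step is the identity (9), which expresses a centered i.i.d. average in terms of the error of Tyler's estimate. The weights in this identity are at least one, however large the error may be. One application of the Cauchy-Schwarz inequality therefore gives the $N^{-1/2}$ rate, with no preliminary consistency argument. The same identity then gives the linear term. After that, it suffices to compare two values of the RCOMET criterion.

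Several ingredients are borrowed. Fixing the trace of the inverse estimate appears in [11], and the whitened inverse error appears in [12]. The conclusion of Lemma 1 is known (see [9] for real data). Its derivation from (9) is, to our knowledge, new. Comparing criterion values through Pythagoras' theorem is a classical device of minimum distance estimation [13].

Section II fixes the model, Section III states the results, and Section IV applies them to affine structures. Section V concludes, and the proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $|\mathbf A|$ is a determinant, and $\mathbf A^H$ is a conjugate transpose. Hermitian matrices form a real Euclidean space with inner product $\mathrm{Tr}(\mathbf A\mathbf B)$. True values carry the subscript "e", and $\partial_k$ denotes $\partial/\partial\mu_k$ at the true parameter. Convergence in distribution is written $\xrightarrow{\mathcal L}$. The symbols $o$ and $O$ are used along a fixed sample sequence, and $o_P$ and $O_P$ are their versions in probability.

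## II. PROBLEM SETUP

Fix $m\ge2$. Let $\mathbf u$ be uniform on the unit sphere of $\mathbb C^m$, and let $\mathbf R\succ\mathbf 0$. The CAE distribution $\mathcal U(\mathbf R)$ is the law of $\mathbf R^{1/2}\mathbf u/\|\mathbf R^{1/2}\mathbf u\|$. Its density with respect to the uniform law is [4]

$$p(\mathbf y\mid\mathbf R)=|\mathbf R|^{-1}\left(\mathbf y^H\mathbf R^{-1}\mathbf y\right)^{-m}.\tag{1}$$

Let $\mathscr S$ be a convex set of Hermitian positive-definite matrices of trace $m$. Let $\boldsymbol\mu\mapsto\mathbf R(\boldsymbol\mu)$ be a differentiable bijection from an open set $\Omega\subset\mathbb R^P$ onto $\mathscr S$. The model of [1] is the case $\Omega=\mathbb R^P$. Such a parameterization satisfies

$$\mathbf R(\boldsymbol\mu_j)\to\mathbf R(\boldsymbol\mu_{\mathrm e})\quad\Longrightarrow\quad\boldsymbol\mu_j\to\boldsymbol\mu_{\mathrm e}.\tag{2}$$

This is evident for an affine parameterization, and Appendix D checks it in general.

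The observations $\mathbf y_1,\mathbf y_2,\ldots$ are i.i.d. with law $\mathcal U(\mathbf R_{\mathrm e})$, where $\mathbf R_{\mathrm e}=\mathbf R(\boldsymbol\mu_{\mathrm e})$. The score and the Fisher information of one observation are

$$s_k(\mathbf y)=\partial_k\log p(\mathbf y\mid\mathbf R(\boldsymbol\mu)),\qquad \mathbf F=\mathbb E\left[\mathbf s(\mathbf y_1)\mathbf s(\mathbf y_1)^T\right].$$

The bound $\mathbf{CRB}_{\mathrm{CAE}}=\mathbf F^{-1}$ is defined when $\mathbf F$ is invertible, which the statement of [1, Theorem 2] presupposes.

## III. RCOMET: A DIRECT ROUTE TO ASYMPTOTIC EFFICIENCY

For $N>m$, Tyler's estimate is the almost surely unique positive-definite solution [3], [4] of

$$\widehat{\mathbf R}_{\mathrm T}=\frac mN\sum_{n=1}^N\frac{\mathbf y_n\mathbf y_n^H}{\mathbf y_n^H\widehat{\mathbf R}_{\mathrm T}^{-1}\mathbf y_n},\qquad\mathrm{Tr}(\widehat{\mathbf R}_{\mathrm T})=m.\tag{3}$$

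Nothing about $\widehat{\mathbf R}_{\mathrm T}$ is used beyond this definition. The RCOMET estimate $\widehat{\boldsymbol\mu}$ is obtained by minimizing

$$\mathrm d\left(\widehat{\mathbf R}_{\mathrm T},\alpha\mathbf R(\boldsymbol\mu)\right)=\mathrm{Tr}\left[\left(\mathbf I-\alpha\mathbf R(\boldsymbol\mu)\widehat{\mathbf R}_{\mathrm T}^{-1}\right)^2\right]\tag{4}$$

over $\alpha>0$ and $\boldsymbol\mu\in\Omega$. As observed in [1], there is at most one minimizer. Indeed, (4) is strictly convex in the matrix $\alpha\mathbf R(\boldsymbol\mu)$, which ranges over a convex cone and determines $(\alpha,\boldsymbol\mu)$. If the minimum is not attained, we set $\widehat{\boldsymbol\mu}$ equal to a fixed point of $\Omega$.

### A. Tyler's estimate: a linear expansion

The whitened directions $\mathbf u_n=\mathbf R_{\mathrm e}^{-1/2}\mathbf y_n/\|\mathbf R_{\mathrm e}^{-1/2}\mathbf y_n\|$ are i.i.d. and uniform on the sphere. The projectors $\mathbf U_n=\mathbf u_n\mathbf u_n^H$ satisfy, for every fixed matrix $\mathbf X$,

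$$\mathbb E[\mathbf U_n\mathbf X\mathbf U_n]=\frac{\mathbf X+\mathrm{Tr}(\mathbf X)\mathbf I}{m(m+1)},\qquad\mathbb E[\mathbf U_n]=\frac{\mathbf I}m.\tag{5}$$

To check this standard formula, take $\mathbf z\sim\mathbb C\mathcal N(\mathbf 0,\mathbf I)$. Its direction is uniform and independent of its norm. The moments $\mathbb E[z_i\bar z_jz_k\bar z_\ell]=\delta_{ij}\delta_{k\ell}+\delta_{i\ell}\delta_{jk}$ give $\mathbb E[\mathbf z\mathbf z^H\mathbf X\mathbf z\mathbf z^H]=\mathbf X+\mathrm{Tr}(\mathbf X)\mathbf I$ and $\mathbb E\|\mathbf z\|^4=m(m+1)$. Dividing gives the first formula, and $\mathbf X=\mathbf I$ gives the second.

Define

$$\mathbf Q=\frac{m\,\mathbf R_{\mathrm e}^{1/2}\widehat{\mathbf R}_{\mathrm T}^{-1}\mathbf R_{\mathrm e}^{1/2}}{\mathrm{Tr}(\mathbf R_{\mathrm e}\widehat{\mathbf R}_{\mathrm T}^{-1})},\qquad\boldsymbol\Delta=\mathbf I-\mathbf Q,\qquad\mathbf S=\frac mN\sum_{n=1}^N\mathbf U_n-\mathbf I.\tag{6}$$

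Then $\mathbf Q\succ\mathbf 0$ has trace $m$, so the error $\boldsymbol\Delta$ is Hermitian and traceless. The matrix $\mathbf S$ is an average of bounded, centered i.i.d. terms. Hence $\mathbf S\to\mathbf 0$ almost surely and $\|\mathbf S\|=O_P(N^{-1/2})$.

**Lemma 1.** Almost surely, as $N\to\infty$,

$$\boldsymbol\Delta=\frac{m+1}m\,\mathbf S+o(\|\mathbf S\|).$$

*Proof:* Given in Appendix A. ∎

### B. Consistency and efficiency of the structured estimate

Whiten and normalize the model in the same way:

$$\mathbf M(\boldsymbol\mu)=\frac{m\,\mathbf R_{\mathrm e}^{-1/2}\mathbf R(\boldsymbol\mu)\mathbf R_{\mathrm e}^{-1/2}}{\mathrm{Tr}(\mathbf R_{\mathrm e}^{-1}\mathbf R(\boldsymbol\mu))},\qquad\mathbf A_k=\partial_k\mathbf M.\tag{7}$$

We have $\mathbf M(\boldsymbol\mu_{\mathrm e})=\mathbf I$. Since $\mathrm{Tr}\,\mathbf M(\boldsymbol\mu)=m$ for all $\boldsymbol\mu$, the Hermitian matrices $\mathbf A_k$ are traceless.

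**Theorem 1.** In the model of Section II, almost surely, (4) attains its minimum for all large $N$ and $\widehat{\boldsymbol\mu}\to\boldsymbol\mu_{\mathrm e}$.

*Proof:* Given in Appendix B. ∎

The next statement contains the main theorem of [1].

**Theorem 2.** In the model of Section II, suppose that $\mathbf F$ is invertible. Then

$$\sqrt N\left(\widehat{\boldsymbol\mu}-\boldsymbol\mu_{\mathrm e}\right)=\mathbf F^{-1}\frac1{\sqrt N}\sum_{n=1}^N\mathbf s(\mathbf y_n)+o_P(1)\ \xrightarrow{\mathcal L}\ \mathcal N\left(\mathbf 0,\mathbf{CRB}_{\mathrm{CAE}}\right).\tag{8}$$

*Proof:* Given in Appendix C. ∎

*Remark:* Convexity serves only to ensure (2) and the uniqueness of the minimizer. Both theorems therefore hold for any differentiable parameterization satisfying (2), whether or not its range is convex, and for any measurable choice of minimizer.

## IV. APPLICATION TO AFFINE AND TOEPLITZ STRUCTURES

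Let $\mathbf R(\boldsymbol\mu)=\mathbf B_0+\sum_{k=1}^P\mu_k\mathbf B_k$, where $\mathbf B_0$ is Hermitian of trace $m$ and $\mathbf B_1,\ldots,\mathbf B_P$ are Hermitian, traceless and linearly independent. Take $\Omega=\{\boldsymbol\mu:\mathbf R(\boldsymbol\mu)\succ\mathbf 0\}$, which is open and convex. Then (2) is immediate, and (7) gives

$$\mathbf A_k=\mathbf R_{\mathrm e}^{-1/2}\mathbf B_k\mathbf R_{\mathrm e}^{-1/2}-\frac1m\mathrm{Tr}(\mathbf R_{\mathrm e}^{-1}\mathbf B_k)\,\mathbf I.$$

If $\sum_kv_k\mathbf A_k=\mathbf 0$, then $\sum_kv_k\mathbf B_k$ is a traceless multiple of $\mathbf R_{\mathrm e}$, so $\mathbf v=\mathbf 0$. By (13) below, $\mathbf F$ is a positive multiple of the Gram matrix of the $\mathbf A_k$, and is thus invertible. Theorem 2 therefore applies at every $\boldsymbol\mu_{\mathrm e}\in\Omega$.

The Hermitian Toeplitz model simulated in [1] is the case where $\mathbf B_0=\mathbf I$ and $\boldsymbol\mu\in\mathbb R^{2m-2}$ lists the real and imaginary parts of the off-diagonal entries of the first row.

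## V. CONCLUSION

For CAE data with an invertible Fisher information, the efficiency of RCOMET follows from two first-order facts. By an exact identity, the error of Tyler's estimate is proportional to the i.i.d. average $\mathbf S$. By Pythagoras' theorem, RCOMET projects this error orthogonally onto the tangent space of the model. The inner products of $\mathbf S$ with the tangent vectors are exactly the mean scores, so the CRB is attained.

## APPENDIX A
## PROOF OF LEMMA 1

Put $q_n=\mathbf u_n^H\mathbf Q\mathbf u_n$, so that $0<q_n\le\mathrm{Tr}\,\mathbf Q=m$. After whitening, (3) reads $\mathbf Q^{-1}=\frac mN\sum_n\mathbf U_n/q_n$, that is, $\mathbf I=\frac mN\sum_n\mathbf Q\mathbf U_n/q_n$. Since $q_n\mathbf U_n=\mathbf U_n\mathbf Q\mathbf U_n$ and $(\mathbf I-\mathbf U_n)\mathbf U_n=\mathbf 0$,

$$q_n\mathbf U_n-\mathbf Q\mathbf U_n=-(\mathbf I-\mathbf U_n)\mathbf Q\mathbf U_n=(\mathbf I-\mathbf U_n)\boldsymbol\Delta\mathbf U_n.$$

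Multiplying by $m/q_n$ and averaging gives the exact identity

$$\boxed{\ \mathbf S=\frac1N\sum_{n=1}^N\frac m{q_n}\,(\mathbf I-\mathbf U_n)\boldsymbol\Delta\mathbf U_n.\ }\tag{9}$$

Consider the unweighted average $\mathcal T_N(\mathbf X)=\frac1N\sum_n(\mathbf I-\mathbf U_n)\mathbf X\mathbf U_n$, which is linear in $\mathbf X$. For traceless Hermitian $\mathbf X$, its mean is $\mathbf X/(m+1)$ by (5). Apply the strong law of large numbers to a basis of this finite-dimensional space. Almost surely, the convergence is then uniform on the unit ball, so it applies to the data-dependent matrix $\boldsymbol\Delta$:

$$\mathcal T_N(\boldsymbol\Delta)=\frac{\boldsymbol\Delta}{m+1}+o(\|\boldsymbol\Delta\|).\tag{10}$$

Now $\mathrm{Tr}[\boldsymbol\Delta(\mathbf I-\mathbf U_n)\boldsymbol\Delta\mathbf U_n]=\|(\mathbf I-\mathbf U_n)\boldsymbol\Delta\mathbf u_n\|^2\ge0$ and $m/q_n\ge1$. The Cauchy-Schwarz inequality, (9) and (10) give

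$$\|\boldsymbol\Delta\|\,\|\mathbf S\|\ \ge\ \mathrm{Tr}(\boldsymbol\Delta\mathbf S)\ \ge\ \mathrm{Tr}\left(\boldsymbol\Delta\,\mathcal T_N(\boldsymbol\Delta)\right)=\left(\frac1{m+1}+o(1)\right)\|\boldsymbol\Delta\|^2.$$

Thus $\|\boldsymbol\Delta\|=O(\|\mathbf S\|)\to0$. Finally, $|q_n-1|\le\|\boldsymbol\Delta\|$ and $\|(\mathbf I-\mathbf U_n)\boldsymbol\Delta\mathbf U_n\|\le\|\boldsymbol\Delta\|$ for every $n$. Using (9) and (10) again,

$$\mathbf S=m\,\mathcal T_N(\boldsymbol\Delta)+O(\|\boldsymbol\Delta\|^2)=\frac m{m+1}\boldsymbol\Delta+o(\|\mathbf S\|).\qquad∎$$

## APPENDIX B
## PROOF OF THEOREM 1

Fix a sample sequence for which $\mathbf S\to\mathbf 0$ and Lemma 1 holds, so that $\boldsymbol\Delta\to\mathbf 0$. Replace the free scale $\alpha>0$ by the free scale

$$\beta=\alpha\,\mathrm{Tr}(\mathbf R_{\mathrm e}^{-1}\mathbf R(\boldsymbol\mu))\,\mathrm{Tr}(\mathbf R_{\mathrm e}\widehat{\mathbf R}_{\mathrm T}^{-1})/m^2>0.$$

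Set $\boldsymbol\theta=(\beta-1,\boldsymbol\mu-\boldsymbol\mu_{\mathrm e})$ and $\mathbf D(\boldsymbol\theta)=\beta\mathbf M(\boldsymbol\mu)-\mathbf I$. The function $\mathbf D$ and its open domain do not depend on the data. The matrix $\alpha\mathbf R(\boldsymbol\mu)\widehat{\mathbf R}_{\mathrm T}^{-1}$ is similar to $\beta\mathbf Q^{1/2}\mathbf M(\boldsymbol\mu)\mathbf Q^{1/2}$, so the criterion (4) equals

$$f(\boldsymbol\theta)=\left\|\boldsymbol\Delta-\mathbf Q^{1/2}\mathbf D(\boldsymbol\theta)\mathbf Q^{1/2}\right\|^2.\tag{11}$$

We have $f(\mathbf 0)=\|\boldsymbol\Delta\|^2$, and $\mathbf Q\succeq\mathbf I/2$ for large $N$. By the triangle inequality,

$$f(\boldsymbol\theta)\le f(\mathbf 0)\quad\Longrightarrow\quad\|\mathbf D(\boldsymbol\theta)\|\le2\left\|\mathbf Q^{1/2}\mathbf D(\boldsymbol\theta)\mathbf Q^{1/2}\right\|\le4\|\boldsymbol\Delta\|.\tag{12}$$

Moreover, $\mathbf D(\boldsymbol\theta)\to\mathbf 0$ forces $\boldsymbol\theta\to\mathbf 0$. Indeed, taking the trace gives $\beta\to1$, hence $\mathbf M(\boldsymbol\mu)\to\mathbf I$. Then $\mathbf R(\boldsymbol\mu)=m\mathbf R_{\mathrm e}^{1/2}\mathbf M\mathbf R_{\mathrm e}^{1/2}/\mathrm{Tr}(\mathbf R_{\mathrm e}\mathbf M)\to\mathbf R_{\mathrm e}$, and (2) applies.

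The set $\{f\le f(\mathbf 0)\}$ therefore shrinks to $\mathbf 0$. For large $N$ it lies in a fixed closed ball centered at $\mathbf 0$ and contained in the domain. The continuous function $f$ has a minimizer $\widehat{\boldsymbol\theta}$ on that ball. This is a global minimizer, and $\widehat{\boldsymbol\theta}\to\mathbf 0$. ∎

## APPENDIX C
## PROOF OF THEOREM 2

*The score.* The density (1) is unchanged when $\mathbf R$ is rescaled. Up to a term free of $\boldsymbol\mu$, the log-likelihood of $\mathbf y_n$ is thus $-\log|\mathbf M(\boldsymbol\mu)|-m\log(\mathbf u_n^H\mathbf M(\boldsymbol\mu)^{-1}\mathbf u_n)$. Differentiating at $\mathbf M=\mathbf I$ and using $\mathrm{Tr}\,\mathbf A_k=0$ gives $s_k(\mathbf y_n)=m\,\mathbf u_n^H\mathbf A_k\mathbf u_n$. By (5) and (6), the score is centered and

$$\frac1N\sum_{n=1}^Ns_k(\mathbf y_n)=\mathrm{Tr}(\mathbf A_k\mathbf S),\qquad F_{k\ell}=m^2\,\mathbb E\,\mathrm{Tr}(\mathbf A_k\mathbf U_1\mathbf A_\ell\mathbf U_1)=\frac m{m+1}\mathrm{Tr}(\mathbf A_k\mathbf A_\ell).\tag{13}$$

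*The projection.* Keep the sample sequence and the notation of Appendix B. Differentiability at $\boldsymbol\mu_{\mathrm e}$ gives

$$\mathbf D(\boldsymbol\theta)=L\boldsymbol\theta+o(\|\boldsymbol\theta\|),\qquad L\boldsymbol\theta=\theta_0\mathbf I+\sum_{k=1}^P\theta_k\mathbf A_k.$$

The $\mathbf A_k$ are orthogonal to $\mathbf I$, and they are linearly independent because $\mathbf F$ is invertible. Hence $L$ is injective. Since $\widehat{\boldsymbol\theta}\to\mathbf 0$, (12) gives $\widehat{\boldsymbol\theta}=O(\|\boldsymbol\Delta\|)$.

Let $L\boldsymbol\theta^\star$ be the orthogonal projection of $\boldsymbol\Delta$ onto the range of $L$. Then $\boldsymbol\theta^\star=O(\|\boldsymbol\Delta\|)$ as well, so $\boldsymbol\theta^\star$ lies in the domain for large $N$. Since $\mathbf Q\to\mathbf I$, (11) gives

$$f(\boldsymbol\theta)=\|\boldsymbol\Delta-L\boldsymbol\theta\|^2+o(\|\boldsymbol\Delta\|^2)\qquad\text{for }\boldsymbol\theta\in\{\widehat{\boldsymbol\theta},\boldsymbol\theta^\star\}.$$

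By Pythagoras' theorem,

$$\|L\widehat{\boldsymbol\theta}-L\boldsymbol\theta^\star\|^2=\|\boldsymbol\Delta-L\widehat{\boldsymbol\theta}\|^2-\|\boldsymbol\Delta-L\boldsymbol\theta^\star\|^2=f(\widehat{\boldsymbol\theta})-f(\boldsymbol\theta^\star)+o(\|\boldsymbol\Delta\|^2).$$

As $f(\widehat{\boldsymbol\theta})\le f(\boldsymbol\theta^\star)$, it follows that $L\widehat{\boldsymbol\theta}=L\boldsymbol\theta^\star+o(\|\boldsymbol\Delta\|)$.

*The limit.* Take the inner product of this last relation with $\frac m{m+1}\mathbf A_k$. The matrix $\mathbf A_k$ is orthogonal both to $\mathbf I$ and to $\boldsymbol\Delta-L\boldsymbol\theta^\star$. By (13) and Lemma 1, almost surely,

$$\left[\mathbf F(\widehat{\boldsymbol\mu}-\boldsymbol\mu_{\mathrm e})\right]_k=\frac m{m+1}\mathrm{Tr}(\mathbf A_k\boldsymbol\Delta)+o(\|\boldsymbol\Delta\|)=\frac1N\sum_{n=1}^Ns_k(\mathbf y_n)+o(\|\mathbf S\|).$$

Since $\sqrt N\|\mathbf S\|=O_P(1)$, this is the expansion in (8). The scores are i.i.d. and centered, with covariance $\mathbf F$. The central limit theorem and Slutsky's lemma give a centered Gaussian limit with covariance $\mathbf F^{-1}\mathbf F\mathbf F^{-1}=\mathbf{CRB}_{\mathrm{CAE}}$. ∎

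## APPENDIX D
## PROOF OF PROPERTY (2)

This point is left implicit in [1]. It follows from two textbook facts.

1. A differentiable map from an open subset of $\mathbb R^d$ into $\mathbb R^d$ sends Lebesgue null sets to null sets [14, Lemma 7.25].
2. A continuous injection from an open subset of $\mathbb R^P$ into $\mathbb R^P$ is a homeomorphism onto its image (invariance of domain [15, Theorem 2B.3]).

Identify the affine hull of $\mathscr S$ with $\mathbb R^d$. Being convex, $\mathscr S$ has nonempty interior there. If $d>P$, the map $(\boldsymbol\mu,\mathbf t)\mapsto\mathbf R(\boldsymbol\mu)$ on $\Omega\times\mathbb R^{d-P}$ sends the null set $\Omega\times\{\mathbf 0\}$ onto $\mathscr S$, contradicting the first fact. Hence $d\le P$, and $\boldsymbol\mu\mapsto\mathbf R(\boldsymbol\mu)$ can be viewed as a continuous injection into $\mathbb R^P$. The second fact gives (2). ∎
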